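# Spectral embedding in the Gaussian mixture block model, by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mixture block model, each vertex carries a hidden vector drawn from a mixture of two Gaussians, and edges join the pairs with large inner product. Li and Schramm proved that the leading eigenvectors of the graph recover the hidden vectors. We give a short proof of their theorem, with weaker hypotheses and a smaller logarithmic loss.

The proof projects each edge indicator onto $d+2$ explicit functions of one endpoint. A Taylor expansion of the bivariate normal density and the matrix Chernoff inequality then bound the residual. We need no trace method, spherical harmonics, infinite Hermite series or eigengap. We also deduce guarantees for testing and clustering.

## 1 Introduction

Spectral embedding turns a graph into a cloud of points. One way to evaluate it is to build the graph from a hidden cloud and ask whether the method finds that cloud again. Li and Schramm [LS23] did this for high-dimensional points that form two overlapping communities. Their main theorem says that the usual spectral embedding succeeds when the dimension is below the average degree, up to logarithmic factors.

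Their proof transfers the problem to the sphere, expands the edge indicator in Gegenbauer polynomials of all degrees, and counts closed walks. Later papers replace the walk counting by decoupling in the case of a single Gaussian, but still rely on a full orthogonal expansion [FZ26, MM26].

We avoid the expansion. Fix one endpoint of a pair and the label of the other. The edge is then present exactly when a standard Gaussian vector lands in a half-space. The main computation that remains is the Gaussian measure of the intersection of two nearly orthogonal half-spaces.

### 1.1 Our results

**Definition 1.1 (Gaussian mixture block model).** Take independent uniform labels $\sigma_i\in\{\pm1\}$ and independent vectors $g_i\sim\mathcal N(0,I_d)$, for $i\in[n]$. Put
$$u_i=\mu\sigma_ie_1+g_i/\sqrt d .$$
The adjacency matrix $A$ has zero diagonal and $A_{ij}=\mathbf 1[\langle u_i,u_j\rangle\ge\tau]$ for $i\neq j$. The threshold $\tau$ is set so that each edge has probability $p$.

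Let $\varphi$ and $\Psi$ be the standard normal density and upper tail. We write
$$\ell=\log n,\qquad L=\log(1/p),\qquad t=\tau\sqrt d,\qquad \beta=\varphi(t),\qquad \lambda=\beta\sqrt d .$$
Unless stated otherwise we assume, for a fixed $\varepsilon>0$, that
$$\log^5n\le d<n,\qquad \frac1n\le p\le\frac12-\varepsilon,\qquad \mu^2\le\frac1{\sqrt d\log n}. \tag{1}$$

**Spectral algorithm.** Let $\eta_0\ge\dots\ge\eta_{n-1}$ be the eigenvalues of $A$, with orthonormal eigenvectors $w_0,\dots,w_{n-1}$. The embedding is
$$\hat u_j(i)=\sqrt{(\eta_i)_+/\lambda}\;w_i(j),\qquad 1\le i\le d .$$
Testing uses $\eta_1$, and clustering uses the signs of $w_1$.

**Theorem 1.2 (Latent vector recovery).** *Under (1), with high probability,*
$$\mathbb E_{i,j\sim[n]}\big|\langle\hat u_i,\hat u_j\rangle-\langle u_i,u_j\rangle\big|\ll\max\left\{\sqrt{\frac Ld},\ \mu^2\sqrt{\frac dL},\ \sqrt{\frac d{npL}}\right\}\log^3n\cdot\mathbb E_{i,j\sim[n]}\big|\langle u_i,u_j\rangle\big| .$$

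This contains the main theorem of [LS23], their Theorem 1.4. That theorem has $\log^9n$ in the bound and assumes $d\gg\log^{16}n$ and $np\gg1$.

**Remark 1.3.** In place of $\lambda$, [LS23] normalizes by
$$\frac{(d-1)\,\Gamma(\frac{d-1}2)}{(d-2)\sqrt\pi\,\Gamma(\frac{d-2}2)}\,(1-\tau^2)^{(d-2)/2}=\lambda\big(1+O(\ell^2/d)\big).$$
The equality follows from Stirling's formula and $t=O(\sqrt\ell)$ (Lemma 3.4). This rescaling turns a relative error $x$ into at most $2x+O(\ell^2/d)$, so Theorem 1.2 holds for either normalization.

The next two theorems are further consequences of the method. We write $X\lesssim_{\mathbb P}y$ when $X/y$ is bounded above in probability.

**Theorem 1.4 (Hypothesis testing).** *Let $d,p$ satisfy (1), and suppose that*
$$d\mu^2\ge M:=\max\big\{\sqrt{L/d},\sqrt{d/(npL)}\big\}\log^9n .$$
*The following tests of separation $0$ against separation $\mu$ have both error probabilities tending to zero.*

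*(a) If $\mu^2\le1/(\sqrt d\log n)$, reject when $\eta_1>(1+M/2)\,n\lambda_0/d$. Here $\lambda_0$ is the value of $\lambda$ under the null.*

*(b) If $\mu^2>1/(\sqrt d\log n)$ and $np\gg\log^2n$, reject when $\eta_1>n(p_{\rm in}-p_{\rm out})/4$. Here $p_{\rm in}$ and $p_{\rm out}$ are the edge probabilities within and across communities under the alternative.*

These are the tests of [LS23, Theorem 1.5], up to the normalization above. That theorem is stated for all $np\gg1$. Our part (b) does not cover $np=O(\log^2n)$.

**Theorem 1.5 (Spectral clustering).** *Assume (1) and $\mu\gg d^{-1/2}$. Up to a global flip, the fraction $f$ of vertices mislabeled by the signs of $w_1$ satisfies*
$$f\lesssim_{\mathbb P}\frac1{d\mu^2}+\frac{\log^2n}{npdL\mu^4}.$$

This implies [LS23, Theorem 1.6]. Put $y=\ell^9/(\mu^2\sqrt{npdL})$. The error allowed there has order at least $1/(\mu\sqrt d)+\sqrt y$. That bound is vacuous for $y\ge1$, and ours is of smaller order for $y<1$.

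### 1.2 Related work

**Recovering embeddings.** Fernandez and Zhu [FZ26] prove recovery for $\mu=0$, using a doubly centered adjacency matrix. In that case their logarithmic factors and failure probabilities are better than ours. Their proof uses a Hoeffding decomposition, harmonic analysis of the kernel's integral operator, decoupling, and the Davis–Kahan theorem. For mixtures, they prove exact label recovery by semidefinite programming.

Mao and Muthukumar [MM26] treat one anisotropic Gaussian at constant edge density, and their proof is the closest to ours. They split the nonlinear part of the Hermite series into a quadratic term, a cubic term and an infinite tail, and bound three kernel matrices separately. They also condition on one endpoint, and they truncate the spectrum without using an eigengap.

Our simplification is to subtract the exact conditional projection of each entry. This leaves a single residual matrix whose covariance is given by a one-dimensional integral. Sparsity, the vector lengths and the mixture means enter that integral only through two thresholds and a correlation. As far as we know, [LS23] has the only earlier proof of the embedding theorem for $\mu>0$.

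**Decoupling.** Kaushik, Romberg and Muthukumar [KRM25] bound general kernel matrices by decoupling and matrix concentration. Applying matrix Chernoff to the decoupled columns is the approach of [FZ26]. We use the elementary form of decoupling by a random bipartition [Ver10, Lemma 5.60], which was applied to kernel matrices in [MMM21].

**Other ingredients.** Lemma 4.1 computes the first terms of the classical tetrachoric series. Lemma 4.3 is the standard "basic inequality" for least squares. For testing and clustering we borrow two ideas from [LS23]: the weighted all-ones vector and the compression to two blocks.

### 1.3 Directions for future research

1. *Non-spherical mixtures.* Edges remain half-space events for any Gaussian components. Which quadratic functions should replace the squared length in the projection?
2. *Very sparse graphs.* Does a spectral test work in the range left out of Theorem 1.4(b)? We expect vertices of large degree to spoil $\eta_1$ when $np$ grows slowly enough.

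## 2 Technical overview

Let $U$, $\hat U$ and $G$ have rows $u_i$, $\hat u_i$ and $g_i$, and let $J$ be the all-ones matrix. Errors are measured by one small parameter,
$$\delta=\sqrt d\,\mu^2+\ell/\sqrt d .$$

**Edges as half-spaces.** Put
$$v_i=\frac{u_i}{|u_i|},\qquad z_{ij}=\langle v_i,g_j\rangle,\qquad m_i=\mu\sqrt d\,u_i(1),\qquad q_i=\frac{|g_i|^2-d}{2d}.$$
For each $i$, the variables $(z_{ij})_{j\ne i}$ are independent standard normals. For all $i,j$,
$$\sqrt d\,\langle u_i,u_j\rangle=|u_i|z_{ij}+\sigma_jm_i. \tag{2}$$
Hence, for $i\ne j$,
$$A_{ij}=\mathbf 1[z_{ij}\ge t_{ij}],\qquad\text{where}\quad t_{ij}=\frac{t-\sigma_jm_i}{|u_i|}.$$
The threshold $t_{ij}$ depends on vertex $j$ only through its label.

**Approximating the adjacency matrix.** View $A_{ij}$ as a function of $g_j$. Its projection onto the span of $1$, the coordinates of $g_j$, and $|g_j|^2$ is
$$B_{ij}=\Psi(t_{ij})+\varphi(t_{ij})z_{ij}+t_{ij}\varphi(t_{ij})q_j. \tag{3}$$
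We use the same formula on the diagonal. The matrix $B$ need not be symmetric. Our main estimate is the following.

**Proposition 2.1.** *Under (1), $\ \|A-B\|\lesssim_{\mathbb P}\ell\sqrt{np}+n\beta\ell^{3/2}\delta/\sqrt d$.*

**From approximation to embedding.** The matrix $B$ is close to $pJ+\lambda UU^\top$ entry by entry. So $A$ is a matrix of low rank plus two errors, one small in operator norm and the other small in Frobenius norm. Spectral truncation is itself a least squares fit, and it tolerates both kinds of error. This proves Theorem 1.2 in Section 4.3.

**Hypothesis testing and clustering.** These tasks use a finer description of $A'=A-\eta_0w_0w_0^\top$, which Theorem 1.2 does not need.

**Proposition 2.2.** *Under (1), there is a deterministic $\gamma=O(\sqrt\ell\,\delta\lambda\mu^2)$ such that*
$$\|A'-\lambda UU^\top-\gamma\sigma\sigma^\top\|\lesssim_{\mathbb P}\xi:=\ell\sqrt{np}+n\beta\sqrt\ell\,\delta\,(\mu+\ell/\sqrt d).$$

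## 3 Preliminaries and notation

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, $\|\cdot\|_F$ for Frobenius norm, and $\circ$ for the entrywise product. The notation $x\ll y$ means $x=o(y)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\varepsilon$, and $n$ is large. By (1) and the AM–GM inequality,
$$\delta\le2/\ell,\qquad\mu\sqrt\ell\le\delta,\qquad\mu^2+1/d\le\delta/\sqrt d .$$

Apart from scalar tail bounds and textbook linear algebra, we use three facts.

**Fact 3.1 (Matrix Chernoff [Tro15, Theorem 5.1.1]).** *If $x_j\in\mathbb R^k$ are independent and $|x_j|^2\le b$, then*
$$\mathbb E\Big\|\sum_jx_jx_j^\top\Big\|\le2\Big\|\sum_j\mathbb E\,x_jx_j^\top\Big\|+b\log k .$$

**Fact 3.2 ([Ver10, Corollary 5.35]).** *For $s\ge0$, $\ \Pr(\|G\|>\sqrt n+\sqrt d+s)\le2e^{-s^2/2}$.*

**Fact 3.3 (Plackett's identity [Pla54]).** *Let $X,Y$ be jointly normal, each standard, with correlation $\rho\in(-1,1)$. The derivative of $\Pr(X\ge s,\,Y\ge s')$ in $\rho$ is the density of $(X,Y)$ at $(s,s')$.*

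### Typical vertices

Fix a large constant $K$. Call vertex $i$ *typical* if $|g_i(1)|\le K\sqrt\ell$ and $|q_i|\le K\sqrt{\ell/d}$. For $S\subseteq[n]$, let $G_S$ and $U_S$ consist of the rows indexed by $S$. Let $\mathcal E_S$ be the event that

- every vertex of $S$ is typical,
- $|z_{ij}|\le K\sqrt\ell$ for all distinct $i,j\in S$, and
- $\|G_S\|\le3\sqrt n$.

This event depends only on the vertices in $S$, and it contains $\mathcal E:=\mathcal E_{[n]}$. Gaussian and chi-square tail bounds, with Fact 3.2, give $\Pr(\mathcal E)\ge1-n^{-10}$.

We have $|u_i|^2=1+2q_i+\mu^2+2\mu\sigma_ig_i(1)/\sqrt d$ and $m_i=\sigma_i\sqrt d\mu^2+\mu g_i(1)$. So a typical vertex satisfies
$$|u_i|^{\pm1}=1\pm q_i+O(\delta/\sqrt d)=1+O(\sqrt{\ell/d}),\qquad|m_i|\lesssim\delta. \tag{4}$$
On $\mathcal E_S$, it follows from (2) and the definition of $u_i$ that
$$\sqrt d\,\langle u_i,u_j\rangle=z_{ij}+O(\delta)\ \text{ for distinct }i,j\in S,\qquad\|U_S\|\le\sqrt n\,(\mu+3/\sqrt d). \tag{5}$$

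**Lemma 3.4 (Thresholds).** *We have $t=\Psi^{-1}(p)+O(\delta)$, $\ t\asymp\sqrt L$ and $\beta\asymp p\sqrt L$. For $s=t+O(\delta)$,*
$$\Psi(s)=p+O(\beta\delta)\le2p,\qquad\varphi(s)=\beta\big(1+O(\sqrt\ell\,\delta)\big)\le2\beta .$$
*This applies to $s=t_{ij}$ whenever $i$ is typical.*

*Proof.* Let $t_*=\Psi^{-1}(p)$, so that $t_*\gtrsim1$. The Mills ratio bounds give $\varphi(t_*)\asymp pt_*$ and $t_*\asymp\sqrt L\le\sqrt\ell$. For $s=t_*+O(\delta)$ we therefore have $\varphi(s)/\varphi(t_*)=1+O(\sqrt\ell\,\delta)=1+o(1)$. In particular, $|\Psi(t_*\pm\delta)-p|\gtrsim p\delta\gg n^{-10}$.

Since $z_{12}$ is standard normal, (5) gives a constant $C$ with
$$\Psi(t+C\delta)-n^{-10}\le p\le\Psi(t-C\delta)+n^{-10}.$$
By monotonicity, $|t-t_*|\le(C+1)\delta$. The estimates for $\varphi$ and $\Psi$ follow. Finally, (4) gives $|t_{ij}-t|\lesssim t\sqrt{\ell/d}+\delta\lesssim\delta$. ∎

We will often use the consequences $p\lesssim\beta$ and $\beta^2\lesssim\beta^2L^2\asymp p^2L^3\lesssim p$.

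## 4 Proofs of the main results

### 4.1 Projecting the indicator function

Let $g\sim\mathcal N(0,I_d)$ and $q=(|g|^2-d)/(2d)$. For a unit vector $v$ and a real number $s$, define
$$r_{v,s}(g)=\mathbf 1[\langle v,g\rangle\ge s]-\Psi(s)-\varphi(s)\langle v,g\rangle-s\varphi(s)q .$$
Thus $A_{ij}-B_{ij}=r_{v_i,t_{ij}}(g_j)$ for $i\ne j$.

**Lemma 4.1 (Two half-spaces).** *We have $\mathbb E\,r_{v,s}^2\le\Psi(s)$. Let $\rho=\langle v,v'\rangle$ and $T\ge\max\{1,|s|,|s'|\}$. If $T^2|\rho|\le\frac12$, then*
$$\mathbb E\,r_{v,s}r_{v',s'}=\varphi(s)\varphi(s')\left[\frac{ss'}2\Big(\rho^2-\frac1d\Big)+\frac{(s^2-1)(s'^2-1)}6\rho^3+O(T^6\rho^4)\right].$$

*Proof.* The functions $1,g(1),\dots,g(d),q$ are orthogonal, and $\mathbb Eq^2=1/(2d)$. The indicator $\chi=\mathbf 1[\langle v,g\rangle\ge s]$ satisfies
$$\mathbb E\chi=\Psi(s),\qquad\mathbb E\chi g=\varphi(s)v,\qquad\mathbb E\chi q=\frac1{2d}\int_s^\infty(x^2-1)\varphi(x)\,dx=\frac{s\varphi(s)}{2d}.$$
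So $r_{v,s}$ is $\chi$ minus its orthogonal projection onto these functions. This proves the first claim. It also gives
$$\mathbb E\,r_{v,s}r_{v',s'}=P(\rho)-P(0)-\varphi(s)\varphi(s')\Big(\rho+\frac{ss'}{2d}\Big),$$
where $P(\rho)$ is the probability in Fact 3.3 and $P(0)=\Psi(s)\Psi(s')$. By that fact, for $|x|\le|\rho|$,
$$\begin{aligned}\frac{P'(x)}{\varphi(s)\varphi(s')}&=\frac1{\sqrt{1-x^2}}\exp\left(\frac{2xss'-x^2(s^2+s'^2)}{2(1-x^2)}\right)\\&=1+ss'x+\frac{(s^2-1)(s'^2-1)}2x^2+O(T^6|x|^3).\end{aligned}$$
The remainder is uniform because the exponent is $O(T^2|x|)=O(1)$. Now integrate from $0$ to $\rho$. ∎

Including $q$ in the projection is what changes $\rho^2$ to $\rho^2-1/d$. The next lemma shows why this matters.

### 4.2 Bounding the residual

**Lemma 4.2 (Squared and cubed correlations).** *Fix $S\subseteq[n]$. For $i,k\in S$, let $R_{ik}=\langle v_i,v_k\rangle$ and $W_{ik}=R_{ik}^2-1/d$. Then*
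$$\mathbb E\big[(\|W\|+\|R\circ R\circ R\|)\mathbf 1_{\mathcal E_S}\big]\lesssim n\delta^2/d+\ell .$$

*Proof.* The matrix $W$ is the Gram matrix of the independent vectors $y_i=v_iv_i^\top-I/d$. They have length at most $1$ in the space of traceless symmetric matrices with the Frobenius inner product. For a unit vector $Q$ in this space, $\langle y_i,Q\rangle=u_i^\top Qu_i/|u_i|^2$, and
$$u_i^\top Qu_i=\mu^2Q_{11}+\frac{2\mu\sigma_i}{\sqrt d}(Qg_i)(1)+\frac1d\,g_i^\top Qg_i .$$
The three terms are orthogonal in $L^2$, so
$$\mathbb E(u_i^\top Qu_i)^2\le\mu^4+4\mu^2/d+2/d^2\le2\delta^2/d .$$
Typical vertices have $|u_i|\ge1/2$. Applying Fact 3.1 to the vectors $y_i\mathbf 1[i\text{ typical}]$ gives the bound for $W$.

For the cube, write $R\circ R\circ R=R\circ W+R/d$. The matrix $R$ is positive semidefinite with unit diagonal, and $0\preceq W\preceq\|W\|I$. The Schur product theorem gives $0\preceq R\circ W\preceq\|W\|I$. Finally, on $\mathcal E_S$, (5) gives $\|R\|/d\lesssim n(\mu^2+1/d)/d\le n\delta^2/d$. ∎

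*Proof of Proposition 2.1.* On $\mathcal E$, Lemma 3.4 gives $|B_{ii}|\lesssim\beta\sqrt d\lesssim\sqrt{np}$, and $|B_{ij}|\lesssim\beta\sqrt\ell$ for $i\ne j$. It therefore suffices to bound the off-diagonal part $N$ of $A-B$.

*Column lengths.* Conditionally on a typical vertex, its degree is binomial with success probability at most $2p$. So with high probability all degrees are $O(np+\ell)$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and every column of $N$ has squared length at most $b=Cnp\ell$. Since $\beta^2\lesssim p$, we have $\Pr(\mathcal E')\to1$ for a large constant $C$.

*One block.* Fix $S\subseteq[n]$, and let $N^S$ be $N$ with all entries outside $S\times S^c$ set to zero. Condition on all labels and on $(g_i)_{i\in S}$, and suppose that $\mathcal E_S$ holds. The columns
$$x_j=\big(r_{v_i,t_{ij}}(g_j)\big)_{i\in S},\qquad j\notin S,$$
are now independent. By (5), $|R_{ik}|\lesssim\sqrt{\ell/d}$ for $i\ne k$. Hence Lemma 4.1 applies with $T\asymp\sqrt L$, and
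$$\mathbb E_{g_j}x_jx_j^\top=\tfrac12DWD+\tfrac16D'(R\circ R\circ R)D'+Z .$$
Here $D$ and $D'$ are diagonal, with entries $t_{ij}\varphi(t_{ij})$ and $(t_{ij}^2-1)\varphi(t_{ij})$, so both have norm $O(\beta L)$. The remainder $Z$ has diagonal entries $O(p+\beta^2L^2)=O(p)$ and off-diagonal entries $O(\beta^2\ell^5/d^2)$. Since $\ell^2/d\le\delta^2$,
$$\|\mathbb E_{g_j}x_jx_j^\top\|\lesssim\beta^2L^2\big(\|W\|+\|R\circ R\circ R\|\big)+p+n\beta^2\ell^3\delta^2/d .$$

Apply Fact 3.1 to the vectors $x_j\mathbf 1[|x_j|^2\le b]$. This truncation can only decrease the second moment matrices, and it changes nothing on $\mathcal E'$. Averaging over the conditioning with Lemma 4.2 gives
$$\mathbb E\big[\|N^S\|^2\mathbf 1_{\mathcal E'}\big]\lesssim np\ell^2+n^2\beta^2\ell^3\delta^2/d .$$

*All blocks.* Each ordered pair $i\ne j$ belongs to $S\times S^c$ for a quarter of all sets $S$. Thus $N=4\cdot2^{-n}\sum_SN^S$, and
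$$\mathbb E\big[\|N\|\mathbf 1_{\mathcal E'}\big]\le4\max_S\mathbb E\big[\|N^S\|\mathbf 1_{\mathcal E'}\big]\lesssim\ell\sqrt{np}+n\beta\ell^{3/2}\delta/\sqrt d .$$
Markov's inequality finishes the proof. ∎

### 4.3 Latent vector embedding

For a symmetric matrix $Y$, let $[Y]_k$ be obtained by keeping the positive parts of its $k$ largest eigenvalues and setting the others to zero. By the Hoffman–Wielandt inequality, $[Y]_k$ is a closest matrix to $Y$ in Frobenius norm among positive semidefinite matrices of rank at most $k$.

**Lemma 4.3 (Least squares).** *Let $Y=X+E+F$ be symmetric, where $X$ is positive semidefinite of rank at most $k$. Then*
$$\|[Y]_k-X\|_F\le2\sqrt{2k}\,\|E\|+2\|F\|_F .$$

*Proof.* The matrix $V=[Y]_k-X$ has rank at most $2k$. Expanding $\|Y-[Y]_k\|_F^2\le\|Y-X\|_F^2$ gives
$$\|V\|_F^2\le2\langle V,E+F\rangle\le2\|V\|_F\big(\sqrt{2k}\,\|E\|+\|F\|_F\big).\qquad∎$$

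*Proof of Theorem 1.2.* Work on $\mathcal E$. Put $E=A-B$ and $F=B-pJ-\lambda UU^\top$. For $i\ne j$, Lemma 3.4 and (5) show that the three terms of (3) are, in order,
$$p+O(\beta\delta),\qquad\lambda\langle u_i,u_j\rangle+O(\beta\ell\delta),\qquad O(\beta\delta).$$
The diagonal entries of $F$ are $O(\beta\sqrt d)$. Hence $\|F\|_F\lesssim n\beta\ell\delta+\sqrt{npd}$. Also, (5) gives $\lambda\|U\|^2\lesssim n\beta\delta$.

By definition, $\lambda\hat U\hat U^\top=[A]_{d+1}-[A]_1$. Apply Lemma 4.3 to $A$ twice:

- with $k=d+1$ and $X=pJ+\lambda UU^\top$;
- with $k=1$ and $X=pJ$, adding $\lambda UU^\top$ to the error $E$.

The triangle inequality and Proposition 2.1 give
$$\lambda\|\hat U\hat U^\top-UU^\top\|_F\lesssim\sqrt d\,\|E\|+\|F\|_F+\lambda\|U\|^2\lesssim_{\mathbb P}\ell\sqrt{npd}+n\beta\ell^{3/2}\delta .$$
Divide by $n\beta\asymp np\sqrt L$ and use Cauchy–Schwarz:
$$\begin{aligned}\sqrt d\;\mathbb E_{i,j\sim[n]}\big|\langle\hat u_i,\hat u_j\rangle-\langle u_i,u_j\rangle\big|&\lesssim_{\mathbb P}\ell\sqrt{\frac d{npL}}+\ell^{3/2}\delta\\&\lesssim\ell^{5/2}\max\left\{\sqrt{\frac Ld},\ \mu^2\sqrt{\frac dL},\ \sqrt{\frac d{npL}}\right\}.\end{aligned}$$

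By Hoeffding's inequality, with high probability every $i$ has at least $n/4$ indices $j\neq i$ with $|z_{ij}|\ge1$. Then (5) gives $\sqrt d\;\mathbb E_{i,j\sim[n]}|\langle u_i,u_j\rangle|\gtrsim1$. Since $\ell^{5/2}\ll\ell^3$, the theorem follows. ∎

### 4.4 Accounting for the top eigenvector

The rest of the paper concerns testing and clustering. Write $\theta=\sqrt d\,\mu^2$.

*Proof of Proposition 2.2.* Define $\bar p$ and $\Delta$ by $\Psi(t\mp\theta)=\bar p\pm\Delta$, and put $\gamma=\Delta-\beta\theta$. Lemma 3.4 gives $\bar p\asymp p$ and $|\gamma|\lesssim\sqrt\ell\,\delta\beta\theta=\sqrt\ell\,\delta\lambda\mu^2$. Work on $\mathcal E$, and set
$$H=\lambda UU^\top+\gamma\sigma\sigma^\top,\qquad h_i=1+t\beta q_i/\bar p=1+o(1).$$

*Comparing $A$ with $\bar phh^\top+H$.* By (4),
$$t_{ij}=t-\sigma_i\sigma_j\theta-\sigma_j\mu g_i(1)-tq_i+O(\sqrt\ell\,\delta/\sqrt d).$$
Apply the mean value theorem to $\Psi$ at $t-\sigma_i\sigma_j\theta$, and use Lemma 3.4. Since $\bar ph_ih_j=\bar p+t\beta(q_i+q_j)+O(\beta\ell^{5/2}/d)$, we get
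$$\Psi(t_{ij})+t_{ij}\varphi(t_{ij})q_j=\bar ph_ih_j+\gamma\sigma_i\sigma_j+\beta\sigma_jm_i+O\Big(\beta\sqrt\ell\,\delta\big(\mu|g_i(1)|+\ell/\sqrt d\big)\Big).$$
The error matrix has Frobenius norm $O(\xi)$, because $\sum_ig_i(1)^2\le\|G\|^2\le9n$.

The remaining term of (3) is
$$\varphi(t_{ij})z_{ij}=\beta|u_i|z_{ij}+c_{ij}\langle u_i,g_j\rangle,\qquad c_{ij}=\varphi(t_{ij})/|u_i|-\beta=O(\beta\sqrt\ell\,\delta).$$
The coefficient $c_{ij}$ depends only on $i$ and $\sigma_j$. Splitting the columns by label shows that the matrix $(c_{ij}\langle u_i,g_j\rangle)$ has norm at most $2\max|c_{ij}|\,\|U\|\|G\|\lesssim\xi$. By (2) and Proposition 2.1,
$$\|A-\bar phh^\top-H\|\lesssim_{\mathbb P}\xi .$$

*The vector $Hh$ is small.* Negating $(\sigma_j,g_j)$ preserves the distribution, the vector $h$ and the event $\mathcal E$. It negates exactly the off-diagonal entries in row and column $j$ of $H$. The cross terms in $|Hh|^2$ therefore have mean zero, and
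$$\mathbb E\big[|Hh|^2\mathbf 1_{\mathcal E}\big]=\sum_{i,j}\mathbb E\big[H_{ij}^2h_j^2\mathbf 1_{\mathcal E}\big]\lesssim n^2\beta^2\ell .$$
Put $\bar h=h/|h|$ and $\alpha=\bar p|h|^2\asymp np$. We have shown that
$$x:=\|A-\alpha\bar h\bar h^\top-H\|+|H\bar h|\lesssim_{\mathbb P}\xi .$$
Also $\|H\|\lesssim n\beta\delta\ll np$, so $\|H\|\le\alpha/4$.

*The top eigenpair.* It remains to show that $\|\eta_0w_0w_0^\top-\alpha\bar h\bar h^\top\|\lesssim x$. If $x\ge\alpha/4$, both matrices have norm $O(x)$. Otherwise Weyl's inequality gives $\eta_k\le\alpha/2$ for $k\ge1$, and
$$\sum_k(\eta_k-\alpha)^2\langle\bar h,w_k\rangle^2=|A\bar h-\alpha\bar h|^2\le x^2 .$$
The terms with $k\ge1$ give $\|w_0w_0^\top-\bar h\bar h^\top\|^2=1-\langle\bar h,w_0\rangle^2\le4x^2/\alpha^2\le\frac14$. The term $k=0$ then gives $|\eta_0-\alpha|\le2x$. Together these prove the claim. ∎

Since $\mu+\ell/\sqrt d+\theta\lesssim\delta$, the proposition implies
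$$\|A'-\lambda UU^\top\|\lesssim_{\mathbb P}\ell\sqrt{np}+n\beta\sqrt\ell\,\delta^2. \tag{6}$$
By Weyl's inequality, the same bound holds with $[A']_d=\lambda\hat U\hat U^\top$ in place of $A'$. This gives the operator norm form of the embedding theorem [LS23, Theorems 2.1 and 2.3].

### 4.5 Hypothesis testing

*Proof of Theorem 1.4(a).* Let $a=d\mu^2$ under the alternative and $a=0$ under the null, so that $\sqrt d\,\delta=a+\ell$. The largest eigenvalue of $A'$ is $(\eta_1)_+$. By (6),
$$\frac d{n\lambda}\Big|(\eta_1)_+-\lambda\|U\|^2\Big|\lesssim_{\mathbb P}\ell\sqrt{\frac d{npL}}+\sqrt\ell\,\delta(a+\ell)\ll a+M .$$
The last step uses $\sqrt\ell\,\delta\to0$ and $\ell^{3/2}\delta=\ell^{3/2}(a+\ell)/\sqrt d\ll a+M$.

Under the null, Fact 3.2 gives $\|U\|^2\le\frac nd(1+O(\sqrt{d/n}))=\frac nd(1+o(M))$ with high probability. Hence $\eta_1\le(1+o(M))\,n\lambda_0/d$.

Under the alternative, Chebyshev's inequality gives
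$$\|U\|^2\ge\sum_iu_i(1)^2=\frac nd(1+a)\big(1+O_{\mathbb P}(n^{-1/2})\big).$$
Lemma 3.4 gives $\lambda/\lambda_0=1+O(\sqrt\ell\,\delta)$. Since $a\ge M$, we get $\eta_1\ge(1+a-o(a))\,n\lambda_0/d$ with high probability.

The threshold separates the two cases. It still does so after multiplication by the factor $1+O(\ell^2/d)$ from Remark 1.3. ∎

*Proof of Theorem 1.4(b).* Put $\kappa=\min\{\theta,1\}\ge1/\ell$ and $\Lambda=n(p_{\rm in}-p_{\rm out})/2$, so the threshold is $\Lambda/2$.

We first bound $\Lambda$ from below. The law of $\langle u_1,u_2\rangle$ is symmetric and $p<1/2$, so $t>0$. Identity (2) holds for every $\mu$. Given vertex $i$, the edge probabilities to its own and to the other community are therefore $\Psi(s-y)$ and $\Psi(s+y)$, where $s=t/|u_i|$ and $y=\sigma_im_i/|u_i|$.

Since $\mu\sqrt d\gg\sqrt\ell$, a typical vertex has $\sigma_im_i\ge\theta/2$. It also has $|u_i|\le\mu+2$, so $y\gtrsim\kappa$. As $\varphi/\Psi\ge\frac12$ on $[0,\infty)$,
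$$\Psi(s+y)\le e^{-y/2}\Psi(s)\le e^{-y/2}\Psi(s-y).$$
Averaging gives $p_{\rm out}\le e^{-c\kappa}p_{\rm in}+n^{-10}$ for a constant $c>0$. Since $p_{\rm in}+p_{\rm out}=2p$, we obtain $\Lambda\gtrsim np\kappa$. The hypotheses $d\mu^2\ge M$ and $np\gg\ell^2$ now give
$$\Lambda\gg\ell\sqrt{np}+np\sqrt{L/d}.$$
Under the null, (5) and (6) give $\eta_1\lesssim_{\mathbb P}\ell\sqrt{np}+np\sqrt{L/d}$. So the test accepts with high probability.

Under the alternative, condition on the labels. Both communities have size $n/2+O_{\mathbb P}(\sqrt n)$. The edge counts within and across them have variance $O(n^3p)$, because disjoint pairs are independent and every covariance is at most $2p$. The compression of $A$ to the two normalized community indicators is therefore
$$\frac n2\begin{pmatrix}p_{\rm in}&p_{\rm out}\\p_{\rm out}&p_{\rm in}\end{pmatrix}+O_{\mathbb P}(\sqrt{np}).$$
By interlacing, $\eta_1\ge\Lambda-O_{\mathbb P}(\sqrt{np})$. So the test rejects with high probability. ∎

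### 4.6 Spectral clustering

*Proof of Theorem 1.5.* We have $U=\mu\sigma e_1^\top+G/\sqrt d$ and $\mu\ge d^{-1/2}$. So on $\mathcal E$,
$$\lambda\|UU^\top-\mu^2\sigma\sigma^\top\|\lesssim n\beta\mu .$$
By (1), $\ell^{3/2}\delta/\sqrt d=\ell^{3/2}\mu^2+\ell^{5/2}/d\lesssim\mu$. Proposition 2.2 therefore gives
$$\|A'-\Delta\sigma\sigma^\top\|\lesssim_{\mathbb P}\ell\sqrt{np}+n\beta\mu,\qquad\Delta=\lambda\mu^2+\gamma\asymp\beta\theta .$$
By Lemma 4.3 with $k=1$, the same bound holds for $\|(\eta_1)_+w_1w_1^\top-\Delta\sigma\sigma^\top\|_F$.

Choose the global flip so that $f\le\frac12$. There are $2f(1-f)n^2\ge fn^2$ ordered pairs with exactly one mislabeled vertex. Each satisfies $\sigma_i\sigma_jw_1(i)w_1(j)\le0$, so it contributes at least $\Delta^2$ to the squared Frobenius norm. Hence
$$f\lesssim_{\mathbb P}\frac{\ell^2np+n^2\beta^2\mu^2}{n^2\beta^2\theta^2}\asymp\frac{\ell^2}{npdL\mu^4}+\frac1{d\mu^2}.\qquad∎$$
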